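# ITERATIVE METHODS FOR VARIATIONAL INEQUALITY AND MULTI-VALUED FIXED POINT PROBLEMS WITHOUT THE TYPE-ONE CONDITION: A COMPACTNESS DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for multi-valued mappings usually impose the endpoint condition or a substitute, such as the type-one condition. We determine what an arbitrary algorithm can do without them. Let $C$ be a closed convex subset of a separable real Hilbert space. We seek a common solution of finitely many inverse strongly monotone variational inequalities on $C$ and finitely many fixed point problems for demicontractive-type mappings $S$ with closed bounded values and $I-S$ demiclosed at zero. Among methods that evaluate the data finitely often per step, one that converges to a solution of every solvable problem exists if and only if $C$ is boundedly compact. Otherwise, for every method, even a randomized one, there is a problem with a single convex-valued nonexpansive mapping on which weak convergence to a solution has probability zero. If the method sees the values only through metric projections, they can be taken compact. Two nested limits always suffice. We also treat problems with a unique solution and problems without demiclosedness, and give an application to convex minimization.

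*2020 Mathematics Subject Classification:* 47H04, 47H09, 47J25, 03E15.

*Keywords:* Variational inequality, multi-valued mapping, type-one condition, endpoint condition, non-existence of algorithms.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $CB(H)$ for the nonempty closed bounded subsets of $H$ and $\mathcal H$ for the Hausdorff metric. For $S:H\to CB(H)$, put
$$F(S)=\{x:x\in Sx\},\qquad P_Sx=\{u\in Sx:\|x-u\|=d(x,Sx)\}.$$
The mapping $S$ is called

(i) *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y$, and a *$\theta$-contraction* if this holds with a factor $\theta<1$ on the right;

(ii) *demicontractive-type* [7] if $F(S)\neq\emptyset$ and, for some $\kappa\in[0,1)$,
$$\mathcal H^2(Sx,Sp)\le\|x-p\|^2+\kappa\, d^2(x,Sx),\qquad x\in H,\ p\in F(S),$$
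and *quasi-nonexpansive* if one can take $\kappa=0$;

(iii) *of type-one* if $\|u-v\|\le\mathcal H(Sx,Sy)$ whenever $u\in P_Sx$ and $v\in P_Sy$.

The *endpoint condition* requires that $Sp=\{p\}$ for $p\in F(S)$.

For $f:H\to H$, let $VI(C,f)$ be the set of $x\in C$ with $\langle fx,y-x\rangle\ge0$ for all $y\in C$. Given data $(S_1,\dots,S_m;f_1,\dots,f_N)$, we consider the problem of finding a point of
$$\Omega=\bigcap_{i=1}^mF(S_i)\cap\bigcap_{j=1}^NVI(C,f_j).\tag{1.1}$$

In 1969, Nadler [12] found fixed points of multi-valued contractions by iteration. The nonexpansive case is harder: in 1991, Pietramala [17] showed that Browder's approximation theorem does not extend to it without a further assumption. Mann and Ishikawa schemes were studied by Sastry and Babu [18] and Panyanak [16], and by Song and Wang [20] under the endpoint condition. That condition remains in use; see [6, 11]. In 2009, Shahzad and Zegeye [19] replaced it by nonexpansiveness of $P_S$.

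In 2022, Olona and Narain [15] studied (1.1) through the viscosity scheme
$$\begin{cases}w_n=\gamma_ng(x_n)+(1-\gamma_n)x_n,\\ u_n=\beta_{n,0}w_n+\sum_{i=1}^m\beta_{n,i}z_n^i,\qquad z_n^i\in P_{S_i}w_n,\\ x_{n+1}=P_C(I-\lambda f_N)\circ\cdots\circ P_C(I-\lambda f_1)u_n,\end{cases}\tag{1.2}$$
where $g$ is a contraction. Their strong convergence theorem needs neither the endpoint condition nor compactness, but it requires each $S_i$ to be of type-one.

All these extra hypotheses serve one purpose: they force the point selected from $Sx$ to obey a single-valued inequality relative to every fixed point. A counterexample to a particular scheme leaves open whether a better scheme could do without them. We therefore ask:

*Is there any algorithm that converges to a point of (1.1) under the remaining hypotheses of [15]?*

We call a problem *admissible* if it satisfies those remaining hypotheses. Our contributions are the following.

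(i) A method that converges to a solution of every admissible problem exists if and only if $C$ is *boundedly compact*, that is, its closed bounded subsets are compact (Corollary 3.3). Methods evaluate the data finitely often per step and are otherwise unrestricted.

(ii) If $C$ is not boundedly compact, no method can guarantee even weak convergence with positive probability. One nonexpansive mapping and $f=0$ suffice to defeat it. The values can be compact and convex if the method uses only projections onto them, as (1.2) does (Theorem 3.1).

(iii) Every admissible problem is solved, in norm, by two nested limits (Theorem 3.2).

(iv) If $C$ is bounded and not compact, admissible problems with a unique solution have a weakly convergent method but no strongly convergent deterministic one (Theorem 3.6). Thus the weak-to-strong principle of [2] has no analogue for this class.

(v) If $C$ is not boundedly compact and demiclosedness is also dropped, no deterministic scheme of nested limits of countable height finds a solution of every uniquely solvable problem (Theorem 3.7).

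These results concern convergence itself rather than its cost. For computability questions about single-valued nonexpansive mappings see [14], and for the complexity of set-valued contractions see [21].

Several ideas are borrowed. Hiding information in new directions goes back to Nemirovsky and Yudin [13]. That one limit cannot find a branch of a finitely branching tree is known in computability theory [8, 3]. Our probability estimate and our two-limit search adapt the majority and low basis arguments of Jockusch and Soare [9]. Counting nested limits follows Doyle and McMullen [4] and Hansen [5]. What we add is a realization of trees by nonexpansive mappings whose compact convex values can be enlarged without changing prescribed projections.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. An operator $f$ is *inverse strongly monotone* if $\langle fx-fy,x-y\rangle\ge\alpha\|fx-fy\|^2$ for some $\alpha>0$ and all $x,y$. It is then monotone and $1/\alpha$-Lipschitz. We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$.

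Problem (1.1) is *admissible* if each $S_i:H\to CB(H)$ is demicontractive-type, each $I-S_i$ is demiclosed at zero, each $f_j$ is inverse strongly monotone, and $\Omega\ne\emptyset$.

We use two kinds of access to the data.

- The *value oracle* answers a query $x\in H$ with the entire sets $S_ix$ and the vectors $f_jx$.
- The *projection oracle*, for convex values, answers a query $(x,y)\in H\times H$ with the vectors $P_{S_ix}\,y$ and $f_jx$.

**Definition 2.1.** A *method* consists of a random seed and a sequence of rules. The rules determine the $n$th query from the seed and the first $n-1$ answers, and the iterate $x_n\in H$ from the seed and the first $n$ answers. They may depend on $C$ in any way. We require only that, for fixed data (solvable or not), queries and iterates be measurable functions of the seed. A method that ignores its seed is *deterministic*.

A scheme with finitely many queries per step is included, by repeating its latest iterate while the queries are made. Thus Mann, Halpern, viscosity, inertial, extragradient and shrinking projection schemes with nearest-point selections are all methods with the projection oracle.

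**Definition 2.2.** A *tower of height $0$* is a deterministic procedure that queries the value oracle successively and, if it stops, returns a point. For a countable ordinal $\alpha>0$, a *tower of height $\alpha$* is a sequence of towers of smaller heights. It returns $x$ if all its members return points and these converge weakly to $x$.

**Lemma 2.3.** *For an admissible problem, put*
$$\rho(x)=\sum_{i=1}^m d(x,S_ix)+\sum_{j=1}^N\|x-P_C(x-f_jx)\|.$$

(i) *There is $L$ such that $\rho(x)\le L\|x-p\|$ for all $x\in H$ and $p\in\Omega$.*

(ii) *If $x_n\rightharpoonup x$ and $\rho(x_n)\to0$, then $x\in\Omega$.*

*Proof.* (i) Since $p\in S_ip$,
$$d(x,S_ix)\le\|x-p\|+\mathcal H(S_ip,S_ix)\le2\|x-p\|+\sqrt{\kappa_i}\,d(x,S_ix),$$
where $\kappa_i<1$. Since $p=P_C(p-f_jp)$, we also have $\|x-P_C(x-f_jx)\|\le(2+1/\alpha_j)\|x-p\|$.

(ii) Demiclosedness gives $x\in F(S_i)$. Let $f=f_j$ and $y_n=P_C(x_n-fx_n)$. Then $x_n-y_n\to0$, so $y_n\rightharpoonup x$ and $x\in C$. For $y\in C$, monotonicity and the projection inequality give
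$$\langle fy,y-y_n\rangle\ge\langle fy_n,y-y_n\rangle\ge\langle fy_n-fx_n+x_n-y_n,\,y-y_n\rangle\to0.$$
Hence $\langle fy,y-x\rangle\ge0$. Replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$ to obtain $x\in VI(C,f)$. □

A *word* is a finite sequence $\tau$ in $\mathbb N=\{0,1,2,\dots\}$. Its length is $|\tau|$, its initial segment of length $l$ is $\tau|l$, and its *child* $\tau k$ is obtained by appending the letter $k$. A *tree* $\mathcal T$ is a nonempty set of words closed under taking initial segments. Its set of *branches* is
$$[\mathcal T]=\{\beta=(\beta_1,\beta_2,\dots):\ \beta|l\in\mathcal T\text{ for all }l\}.$$
A tree is *finitely branching* if each word has finitely many children in it. By König's lemma, an infinite finitely branching tree has a branch.

**Lemma 2.4.** *Suppose $C$ is not boundedly compact. After a translation and a dilation, $0\in C$ and the following holds. There are a unit vector $e$, unit vectors $u_\tau\in C\cap E$ with $E=e^\perp$, and vectors $u_\tau^*\in E$, indexed by the nonempty words, such that*
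$$\langle u_\tau,u_\tau^*\rangle=1,\qquad \langle u_{\tau'},u_\tau^*\rangle=0,\qquad\|u_\tau-u_{\tau'}\|\ge1\qquad(\tau\ne\tau'),$$
*and every sequence of distinct $u_\tau$ converges weakly to $0$.*

*Proof.* Take a bounded sequence in $C$ with no norm convergent subsequence. It has a subsequence $c_n\rightharpoonup c\in C$ with $\inf\|c_n-c\|>0$. Translate and dilate so that $c=0$ and $\|c_n\|\ge1$. Then $v_n=c_n/\|c_n\|$ lies in $C$, and $v_n\rightharpoonup0$. Passing to a subsequence, assume that $\sum_{n\ne n'}|\langle v_n,v_{n'}\rangle|\le\frac12$. For finite sums,
$$\Big\|\sum t_nv_n\Big\|^2\ge\tfrac12\sum t_n^2 .$$
So the $v_n$ are at least $1$ apart, and their coefficient functionals are represented by vectors $v_n^*\in H$. Put $e=v_0^*/\|v_0^*\|$, and relabel the pairs $(v_n,P_Ev_n^*)$, $n\ge1$, as $(u_\tau,u_\tau^*)$. □

Such a change of variables preserves methods, towers and all our classes of problems. We make it whenever $C$ is not boundedly compact, and we assume this case for the next two lemmas. Let $B_E$ be the closed unit ball of $E$. Then $C\cap B_E$ contains every sum $\sum t_\tau u_\tau$ with $t_\tau\ge0$ and $\sum t_\tau\le1$.

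A *system of centres* is a family $w_\tau\in C\cap B_E$, indexed by the nonempty words, such that
$$\|w_{\tau k}-w_{\tau k'}\|\ge8^{-|\tau|-1}\quad(k\ne k'),\qquad\|w_{\tau k}-w_\tau\|\le8^{-|\tau|-1}\quad(\tau\neq\emptyset).\tag{2.1}$$
For every infinite sequence $\beta$, the limit $w_\beta=\lim_lw_{\beta|l}$ exists in $C\cap B_E$, and $\|w_\beta-w_{\beta|l}\|\le8^{-l}/7$ for $l\ge1$. The *standard system* is
$$w_\tau=\sum_{l=1}^{|\tau|}8^{-l}u_{\tau|l},\qquad w_\emptyset=0.$$

Put $\eta_l=8^{-l}/4$. For $|\tau|=l\ge1$, let $B_\tau$ be the closed ball in $E$ with centre $w_\tau$ and radius $\eta_l$. Let $U_\tau$ be the concentric open ball of radius $2\eta_l$. For a tree $\mathcal T$ and $z\in E$, define
$$\operatorname{ch}(z)=\{\tau:z\in U_\tau\},\qquad r_{\mathcal T}(z)=\sum_{l\ge1}2^{-l}\min\Big\{\eta_l,\ d\Big(z,\bigcup_{\tau\in\mathcal T,\,|\tau|=l}B_\tau\Big)\Big\},$$
with $d(z,\emptyset)=\infty$. Let $K\subset E$ be a nonempty closed bounded convex set containing the centres of the words of $\mathcal T$. Define
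$$S_{\mathcal T}(se+z)=\sqrt{s^2+r_{\mathcal T}(z)^2}\;e+K,\qquad s\in\mathbb R,\ z\in E.\tag{2.2}$$

**Lemma 2.5.** (i) *The set $\operatorname{ch}(z)$ has at most one word of each length and is closed under taking nonempty initial segments. For fixed $z$, the number $r_{\mathcal T}(z)$ depends only on $\mathcal T\cap\operatorname{ch}(z)$.*

(ii) *The function $r_{\mathcal T}$ is $1$-Lipschitz, with zero set $\{w_\beta:\beta\in[\mathcal T]\}$. The mapping $S_{\mathcal T}$ is nonexpansive, and*
$$F(S_{\mathcal T})=\{se+w_\beta:\ s\ge0,\ \beta\in[\mathcal T]\}.$$

(iii) *$I-S_{\mathcal T}$ is demiclosed at zero provided that*
$$\tau_i\in\mathcal T,\quad|\tau_i|\to\infty,\quad w_{\tau_i}\rightharpoonup z\quad\Longrightarrow\quad z=w_\beta\text{ for some }\beta\in[\mathcal T].\tag{2.3}$$
*Every finitely branching tree satisfies (2.3).*

*Proof.* (i) By (2.1), distinct children of a word have disjoint balls $U$. Also $U_{\tau k}\subset B_\tau\subset U_\tau$ for $|\tau|=l\ge1$, because $2\eta_{l+1}+8^{-l-1}<\eta_l$. This proves the first assertion. The second follows because $d(z,B_\tau)\ge\eta_{|\tau|}$ when $z\notin U_\tau$.

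(ii) Each minimum in the definition of $r_{\mathcal T}$ is $1$-Lipschitz, hence so is $r_{\mathcal T}$. If $r_{\mathcal T}(z)=0$, then $\mathcal T\cap\operatorname{ch}(z)$ contains a word of every positive length. By (i), these words form a branch $\beta$, and $z=w_\beta$. Conversely, $w_\beta\in B_{\beta|l}$ for all $l\ge1$. Finally,
$$\mathcal H^2\big(S_{\mathcal T}(se+z),S_{\mathcal T}(s'e+z')\big)\le(s-s')^2+(r_{\mathcal T}(z)-r_{\mathcal T}(z'))^2\le(s-s')^2+\|z-z'\|^2 .$$
The point $se+z$ is fixed exactly when $s\ge0$, $r_{\mathcal T}(z)=0$ and $z\in K$.

(iii) Let $x_i=s_ie+z_i\rightharpoonup se+z$ and $d(x_i,S_{\mathcal T}x_i)\to0$. Then $s_i\to s$ and $(s_i^2+r_{\mathcal T}(z_i)^2)^{1/2}\to s$. Hence $s\ge0$ and $r_{\mathcal T}(z_i)\to0$.

If $r_{\mathcal T}(z_i)<2^{-l}\eta_l$, then $z_i\in U_\tau$ for some $\tau\in\mathcal T$ of length $l$. So there are $\tau_i\in\mathcal T$ with $|\tau_i|\to\infty$ and $z_i-w_{\tau_i}\to0$. By (2.3), $se+z$ is fixed.

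If $\mathcal T$ is finitely branching and $|\tau_i|\to\infty$, a diagonal argument gives a subsequence along which each $\tau_i|l$ is eventually constant. These constants form a branch $\beta$, and $w_{\tau_i}\to w_\beta$ along the subsequence. □

We next construct compact values. Fix an orthonormal basis $\{e_i\}_{i\ge1}$ of $E$, and let
$$Q=\Big\{\sum_i t_ie_i:|t_i|\le2^{-i}\Big\},\qquad h(v)=\max_{q\in Q}\langle v,q\rangle .$$
Then $Q$ is compact, and $h(v)>0$ for every nonzero $v\in E$. For the standard system and a finitely branching tree, put
$$K_{\mathcal T}=\overline{\operatorname{conv}}\bigcup_{\tau\in\mathcal T}\big(w_\tau+8^{-|\tau|}Q\big).$$
There are finitely many pieces with $|\tau|\le l$, and each other piece lies within $2\cdot8^{-l}$ of one of the finitely many points $w_{\tau|l}$. So the union is totally bounded, and $K_{\mathcal T}$ is compact.

**Lemma 2.6.** *Use the standard system. In (2.2), take $K=B_E$ for the value oracle and $K=K_{\mathcal T}$ for the projection oracle. Fix a query.*

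(i) *If $\mathcal T$ is finite and $\tau\in\mathcal T$, the answers for $\mathcal T$ and $\mathcal T\cup\{\tau k\}$ agree for all large $k$.*

(ii) *Let finite trees $\mathcal T_t$ increase to a finitely branching tree $\mathcal T$. If the answer for $\mathcal T_t$ is the same for all large $t$, it is also the answer for $\mathcal T$.*

*Proof.* Write $x=se+z$. The value oracle's answer is determined by $r_{\mathcal T}(z)$. The projection oracle's answer to $(x,y)$ is
$$\sqrt{s^2+r_{\mathcal T}(z)^2}\;e+P_{K_{\mathcal T}}P_Ey .$$

(i) At most one child of $\tau$ belongs to $\operatorname{ch}(z)$, so $r_{\mathcal T}(z)$ is unchanged for large $k$. Let $p=P_{K_{\mathcal T}}P_Ey$, $v=P_Ey-p$ and $l=|\tau|$. Since $u_{\tau k}\rightharpoonup0$, and $h(v)>0$ unless $v=0$, we have $\langle v,u_{\tau k}\rangle\le7h(v)$ for large $k$. The maximum of $\langle v,\cdot\rangle$ on the new piece is then
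$$\langle v,w_\tau\rangle+8^{-l-1}\big(\langle v,u_{\tau k}\rangle+h(v)\big)\le\langle v,w_\tau\rangle+8^{-l}h(v)\le\langle v,p\rangle .$$
The last inequality holds because $w_\tau+8^{-l}Q\subset K_{\mathcal T}$. So $p$ is also the projection onto the enlarged set.

(ii) Each term of the series $r_{\mathcal T_t}(z)$ eventually equals the corresponding term of $r_{\mathcal T}(z)$. By dominated convergence, $r_{\mathcal T_t}(z)\to r_{\mathcal T}(z)$. Moreover $K_{\mathcal T}=\overline{\bigcup_tK_{\mathcal T_t}}$, so a projection inequality valid on $K_{\mathcal T_t}$ for all large $t$ is valid on $K_{\mathcal T}$. □

We also need three classical facts.

**Lemma 2.7.** ([10, Theorems 13.7, 22.4, 24.3 and 24.10]) *Let $X$ be the Cantor space of binary sequences.*

(i) *Every Borel subset of $X$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$.*

(ii) *A real function on $X$ under which open sets have $F_\sigma$ preimages is of Baire class at most $1$.*

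(iii) *For every countable ordinal $\alpha$, some Borel subset of $X$ has an indicator function that is not of Baire class at most $\alpha$.*

## 3. Main Results

We begin with the impossibility theorem, and then show that a second limit removes the obstruction.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a separable real Hilbert space $H$, and suppose $C$ is not boundedly compact. For every method there is a nonexpansive $S:H\to CB(H)$ such that:*

(i) *the values of $S$ are translates of one convex set, which is compact if the method uses the projection oracle;*

(ii) *$I-S$ is demiclosed at zero and $F(S)\cap C\ne\emptyset$, so the problem with data $(S;0)$ is admissible;*

(iii) *almost surely, the iterates for these data do not converge weakly to a point of $F(S)$.*

*Proof.* Let $S_{\mathcal T}$ be as in Lemma 2.6, and let $x_n^{\mathcal T}$ be the iterates for the data $(S_{\mathcal T};0)$. By Lemma 2.5, (i) and (ii) hold for every infinite finitely branching tree. We construct such a tree for which (iii) holds. Let $\pi$ denote letterwise reduction modulo $2$.

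**Step 1: reading a branch from the iterates.** For each $j\ge1$, enumerate the words of length $j$. Let $g_j(x)$ be the parity of the last letter of the first such word $\tau$ with $\langle x,u_\tau^*\rangle>8^{-j}/2$. Put $g_j(x)=0$ if there is none. These functions are Borel. Write $g^l=(g_1,\dots,g_l)$.

Suppose $x_n\rightharpoonup se+w_\beta$. Then $\langle x_n,u^*_\tau\rangle$ tends to $8^{-j}$ for $\tau=\beta|j$, and to $0$ for each of the finitely many words preceding it. Hence, for every $l$,
$$g^l(x_n)=\pi(\beta|l)\quad\text{for all large }n.\tag{3.1}$$

**Step 2: construction of the tree.** Enumerate as $(l_j,A_j,c_j)$, $j\ge1$, all triples consisting of an integer $l\ge1$, a set $A\subset\{0,1\}^l$ and a positive rational $c$. Let $a\in\{0,1\}$, let $n\ge1$ be an integer, and let $n\le t\le\infty$. Denote by $G_j^{\mathcal T}(n,a,t)$ the event that
$$g^{l_j}(x_i^{\mathcal T})=g^{l_j}(x_n^{\mathcal T})\in A_j\quad\text{and}\quad g_j(x_i^{\mathcal T})=a\qquad\text{for all integers }i\in[n,t].$$
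Order the pairs $(n,a)$ lexicographically.

We define increasing finite trees $\mathcal T_t$ on which $\pi$ is injective, starting with $\mathcal T_1=\{\emptyset\}$. Given $\mathcal T_t$ and $j\le t$, say that $j$ *accepts* $(n,a)$ at stage $t$ if $n\le t$ and
$$\mathbb P\big(G_j^{\mathcal T_t}(n,a,t)\big)\ge c_j-2^{-t}.$$
Define $\sigma^t\in\{0,1\}^t$ by $\sigma_j^t=1-a$, where $(n,a)$ is the first pair that $j$ accepts at stage $t$. Put $\sigma^t_j=0$ if there is none.

Take the longest $\tau\in\mathcal T_t$ for which $\pi(\tau)$ is an initial segment of $\sigma^t$. Extend it, one letter at a time, to a word with image $\sigma^t$, adding each new word to the tree. By Lemma 2.6(i), for each seed such an addition leaves the first $t$ queries and answers unchanged once the new letter is large enough. The probability of a change therefore tends to $0$ as the letter tends to infinity. (This event is measurable, since the queries at which two trees give the same answer form a Borel set.) Choose each letter with the required parity and with probability of a change at most $2^{-t-1}/t$. The resulting tree is $\mathcal T_{t+1}$, and $\pi$ is injective on it.

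Let $\mathcal T=\bigcup_t\mathcal T_t$. It contains words of every length, and each word has at most two children in it. Outside an event of probability at most $\sum_{t'\ge t}2^{-t'-1}=2^{-t}$, the first $t$ queries and answers agree for all $\mathcal T_{t'}$ with $t'\ge t$. By Lemma 2.6(ii) and induction on the query number, they then agree with those for $\mathcal T$. Thus
$$\Big|\mathbb P\big(G_j^{\mathcal T_t}(n,a,t)\big)-\mathbb P\big(G_j^{\mathcal T}(n,a,t)\big)\Big|\le2^{-t}.\tag{3.2}$$

**Step 3: a likely guess is wrong.** Fix $j$. Suppose some pair satisfies
$$\mathbb P\big(G_j^{\mathcal T}(n,a,\infty)\big)\ge c_j,\tag{3.3}$$
and let $(n,a)$ be the first such pair. We claim that every branch $\beta$ of $\mathcal T$ has $\pi(\beta)_j=1-a$.

For each pair, the events $G_j^{\mathcal T}(\cdot,\cdot,t)$ decrease to $G_j^{\mathcal T}(\cdot,\cdot,\infty)$. By (3.2), $j$ accepts $(n,a)$ at all large stages, and it accepts each of the finitely many earlier pairs at only finitely many stages. Hence $\sigma^t_j=1-a$ for all large $t$.

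For every $l\ge1$, the word $\pi(\beta|l)$ is an initial segment of some $\sigma^t$, necessarily with $t\ge l$. Taking $l$ large proves the claim.

**Step 4: success has probability zero.** Put $A^l=\{\pi(\beta|l):\beta\in[\mathcal T]\}$. Let $W_l$ be the event that $g^l(x_n^{\mathcal T})$ is eventually constant, with value in $A^l$. These events decrease with $l$. By (3.1) and Lemma 2.5(ii), weak convergence to a fixed point implies all of them. So it suffices to show that $\delta=\lim_l\mathbb P(W_l)$ is zero.

Suppose $\delta>0$. Choose a rational $c\in(0,\delta/2)$, then $l$ with $\mathbb P(W_l)<\delta+c$, and then $j$ with $(l_j,A_j,c_j)=(l,A^l,c)$. Put $l'=\max\{l,j\}$. We have
$$W_{l'}\subset\bigcup_{a\in\{0,1\}}\ \bigcup_{n\ge1}G_j^{\mathcal T}(n,a,\infty).$$
The inner unions are increasing and $\mathbb P(W_{l'})\ge\delta>2c$, so some pair satisfies (3.3).

Let $(n,a)$ be the first such pair, and let $G=G_j^{\mathcal T}(n,a,\infty)$. Then $G\subset W_l$. By Step 3, every element of $A^{l'}$ has $j$th digit $1-a$, so $G\cap W_{l'}=\emptyset$. Therefore
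$$\delta\le\mathbb P(W_{l'})\le\mathbb P(W_l)-c<\delta,$$
a contradiction. □

For the positive result, fix a dense sequence $\{q_i\}_{i\ge1}$ in $C$. For integers $k,n\ge1$, define $x_{k,n}$ by the following finite search.

1. Say that $q\in C$ *passes at level $l$* if some $i\le n$ satisfies $\rho(q_i)\le1/k$ and $\|q-q_i\|\le2^{-l}+1/k$.
2. For $l=0,1,\dots,k$, let $y_l$ be the first of $q_1,\dots,q_k$ that passes at level $l$ and, if $l\ge1$, lies within distance $2^{2-l}$ of $y_{l-1}$. Stop if there is no such point.
3. Let $x_{k,n}$ be the last point found, or $q_1$ if none was found.

The search uses only the numbers $d(x,S_ix)$ and the vectors $f_jx$, and it needs none of the constants of the problem. It is exhaustive, and we make no claim of efficiency.

**Theorem 3.2.** *Let $C$ be a closed convex subset of a separable real Hilbert space, and let (1.1) be admissible.*

(i) *The repeated limit $\lim_k\lim_nx_{k,n}$ exists in norm and belongs to $\Omega$.*

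(ii) *Suppose $C$ is boundedly compact. Choose $n(k)$ so that each point of $C$ of norm at most $k$ is within $k^{-2}$ of some $q_i$ with $i\le n(k)$. Then $x_{k,n(k)}$ converges strongly to a point of $\Omega$.*

*Proof.* For fixed $k$, the search involves finitely many passing conditions, and each remains true once it becomes true as $n$ increases. So $x_{k,n}$ eventually equals the point $x_{k,\infty}$ obtained by allowing every $i$ in item 1. We treat both parts together, with $n(k)=\infty$ in (i).

Fix $q$ and $l$, and let $B$ be the closed ball with centre $q$ and radius $2^{-l}$. Suppose $p\in B\cap\Omega$. For large $k$, some $q_i$ with $i\le n(k)$ is within $k^{-2}$ of $p$, and $\rho(q_i)\le Lk^{-2}\le1/k$ by Lemma 2.3(i). So $q$ passes at level $l$ for all large $k$.

Conversely, suppose $q$ passes at level $l$ for infinitely many $k$. The witnesses $q_i$ have a weak cluster point in $B$, and it belongs to $\Omega$ by Lemma 2.3(ii). So if $B\cap\Omega=\emptyset$, then $q$ fails for all large $k$.

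Let $\bar y_l$ be the first $q_i$ whose closed $2^{-l}$-ball meets $\Omega$ and which, if $l\ge1$, is within $2^{2-l}$ of $\bar y_{l-1}$. It exists by density, since $2^{1-l}+2^{-l}\le2^{2-l}$. The sequence $\{\bar y_l\}$ is Cauchy and $\rho(\bar y_l)\le L2^{-l}$, so its limit $\bar p$ belongs to $\Omega$.

By the two preceding observations and induction on $l$, for each fixed $l$ the search finds $\bar y_0,\dots,\bar y_l$ when $k$ is large. Its later moves have total length at most $2^{2-l}$, and also $\|\bar y_l-\bar p\|\le2^{2-l}$. Hence
$$\limsup_k\|x_{k,n(k)}-\bar p\|\le2^{3-l}$$
for every $l$. □

**Corollary 3.3.** *For a nonempty closed convex subset $C$ of a separable real Hilbert space, the following are equivalent.*

(a) *$C$ is boundedly compact.*

(b) *Some deterministic method, using only $d(x,S_ix)$ and $f_jx$, converges strongly to a solution of every admissible problem.*

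(c) *Some method with the value oracle converges weakly to a solution with positive probability on every admissible problem.*

(d) *Some method with the projection oracle does so on every admissible problem $(S;0)$ with $S$ nonexpansive and with compact convex values.*

*If these conditions fail, the least height of a tower that returns a solution of every admissible problem is exactly $2$.*

*Proof.* Theorem 3.2(ii) gives (a)⇒(b), and (b) implies (c) and (d). Each of these implies (a) by Theorem 3.1. Theorem 3.2(i) provides a tower of height $2$. A tower of height at most $1$ would give a method, by running its finite procedures in succession and reporting the latest output. □

**Corollary 3.4.** *Let $H$ be infinite-dimensional and separable, and take $C=H$. For any countable family of methods with the projection oracle, there is one nonexpansive mapping $S$ on $H$, with compact convex values and $F(S)\ne\emptyset$, on which each of them almost surely fails to converge weakly to a fixed point.*

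*Proof.* Apply Theorem 3.1 to the method that runs the $i$th member of the family with probability $2^{-i}$. □

**Remark 3.5.** Corollary 3.3 of [15] is stated for quasi-nonexpansive mappings with neither the type-one nor the endpoint condition. Reading its selections as $z_n^i\in S_iw_n$, we see that it needs a further hypothesis, and that no change of algorithm within Definition 2.1 can replace one.

Implicit steps $x=tu+(1-t)P_{Sx}x$, with $0<t<1$, do not help either. For the mappings (2.2), two queries solve this equation exactly. Writing $x=se+z$, we have $z=tP_Eu+(1-t)P_KP_Eu$, and $s$ solves a scalar equation determined by $r_{\mathcal T}(z)$.

In the next two proofs we use the $1$-inverse strongly monotone operator $f_0x=\langle x,e\rangle e$. Since $0\in C$, we have $VI(C,f_0)=C\cap E$. So the solution set for the data $(S_{\mathcal T};f_0)$ is
$$\Omega=\{w_\beta:\beta\in[\mathcal T]\}.\tag{3.4}$$

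**Theorem 3.6.** *Let $C$ be a bounded, closed, convex and noncompact subset of a separable real Hilbert space. Consider the admissible problems on $C$ that have exactly one solution. Some deterministic method with the value oracle converges weakly to the solution on all of them. No such method converges strongly to the solution on all of them.*

*Proof.* Let $x_n$ be the first minimizer of $\rho$ among $q_1,\dots,q_n$. By Lemma 2.3, $\rho(x_n)\to0$ and every weak cluster point of this bounded sequence is the solution. This proves the first assertion.

For the second, let $\sigma(1),\sigma(2),\dots$ list the words beginning with $0$, each infinitely often. Define new centres by
$$w_\tau=o_{\tau_1}+\sum_{l=2}^{|\tau|}8^{-l}u_{\tau|l},\qquad o_0=0,\qquad o_k=\tfrac14u_{(k)}+w_{\sigma(k)}\quad(k\ge1).$$
Since $\sum_{l\ge2}8^{-l}=\frac1{56}$, distinct points $o_k$ are at least $\frac14-\frac1{28}>\frac18$ apart. The coefficients in each $w_\tau$ are nonnegative with sum less than $1$. So this is a system of centres. Take $K=B_E$, and fix a deterministic method.

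We grow a finite tree while maintaining a *main word* and a *side word*. Initially these are $(0)$ and some $(k)$ with $\sigma(k)=(0)$, and the tree consists of them and the empty word.

At step $n$, answer the query using the data $(S_{\mathcal T'};f_0)$, where $\mathcal T'$ is the current tree, and obtain $x_n$. Call a word *fresh* if it belongs neither to $\mathcal T'$ nor to $\operatorname{ch}(P_Ex)$ for any query $x$ made so far. All but finitely many words of each length are fresh. Let $k$ be the first letter of the side word.

- If $\|x_n-o_k\|\ge\frac1{32}$, replace the side word by a fresh child.
- Otherwise *switch*: replace the main word by a fresh child $\mu$, and replace the side word by a fresh word $(k')$ with $\sigma(k')=\mu$.

Add the new words to the tree, and let $\mathcal T$ be the union of all the trees obtained. By Lemma 2.5(i), every answer given is correct for $\mathcal T$.

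Suppose there are finitely many switches. Then $\mathcal T$ is finitely branching and has exactly one branch, which begins with the final $k$. The problem is admissible, and its unique solution $p$ satisfies $\|p-o_k\|\le\frac1{56}$. Since $\|x_n-o_k\|\ge\frac1{32}$ for large $n$, we have $x_n\not\to p$.

Suppose there are infinitely many switches. Then every side path is finite, and the main words form the only branch $\beta$. The solution $p=w_\beta$ has norm at most $\frac1{56}$, whereas $\|x_n\|\ge\frac14-\frac1{56}-\frac1{32}>\frac18$ at every switch. Again $x_n\not\to p$.

It remains to verify (2.3) in this second case. Let $\tau_i\in\mathcal T$ with $|\tau_i|\to\infty$. Along main words, $w_{\tau_i}\to p$. Along side words, each first letter $k_i$ occurs only finitely often. The words $\sigma(k_i)$ are therefore initial segments of $\beta$ with lengths tending to infinity, so $w_{\sigma(k_i)}\to p$. Also $u_{\tau_i|l}\rightharpoonup0$ for each fixed $l\ge1$. Dominated convergence gives $w_{\tau_i}-w_{\sigma(k_i)}\rightharpoonup0$. Thus $w_{\tau_i}\rightharpoonup p$, and the problem is admissible. □

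Finally, demiclosedness is essential in Theorem 3.2(i), however many limits are allowed.

**Theorem 3.7.** *Let $C$ be a closed convex subset of a separable real Hilbert space, and suppose $C$ is not boundedly compact. Consider the problems $(S;f_0)$ with exactly one solution, where $S:H\to CB(H)$ is nonexpansive and convex-valued but $I-S$ need not be demiclosed. No tower of any countable height returns the solution of all of them.*

*Proof.* Suppose a tower of height $\alpha$ does. Let $D$ be a Borel subset of the Cantor space $X$. Apply Lemma 2.7(i) to $X\setminus D$ and $D$, and prefix the letters $0$ and $1$ respectively. This gives a closed set $Y\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\phi:Y\to X$ with $\beta_1=\mathbf 1_D(\phi(\beta))$ for $\beta\in Y$. For $\gamma\in X$, define the tree
$$\mathcal T_\gamma=\{\beta|l:\ \beta\in Y,\ l\ge0,\ \phi(\beta)|l=\gamma|l\}.$$
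Since $Y$ is closed and $\phi$ is continuous, its only branch is $\phi^{-1}(\gamma)$. For each word $\tau$, the set $\{\gamma:\tau\in\mathcal T_\gamma\}$ is both open and closed.

Use the standard system and $K=B_E$. By (3.4), the problem $(S_{\mathcal T_\gamma};f_0)$ has a unique solution $p_\gamma$, and
$$8\langle p_\gamma,u^*_{(1)}\rangle=\mathbf 1_D(\gamma).\tag{3.5}$$

Consider a tower of height $0$ that stops on all these problems. The answer to a query $x$ is determined by $\mathcal T_\gamma\cap\operatorname{ch}(P_Ex)$. This intersection is an initial part of a chain. It therefore takes countably many values, each on a closed set of $\gamma$. Following the successive queries, we partition $X$ into countably many closed sets on which the output is constant. By Lemma 2.7(ii), the inner product of the output with $u^*_{(1)}$ is a function of $\gamma$ of Baire class at most $1$.

By transfinite induction, the corresponding function for our tower has class at most $1+\alpha$. By (3.5), so does $\mathbf 1_D$. Since $D$ was arbitrary, this contradicts Lemma 2.7(iii). □

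## 4. Application to convex minimization problem

Let $\varphi:H\to\mathbb R$ be convex with a Lipschitz gradient. Then $\nabla\varphi$ is inverse strongly monotone [1], and $VI(C,\nabla\varphi)=\operatorname{argmin}_C\varphi$. So Theorem 3.2 applies to common minimizers that are also fixed points. The next result shows that its second limit is needed even for one quadratic function and one contraction on a ball.

**Theorem 4.1.** *Let $C$ be the closed unit ball of an infinite-dimensional separable real Hilbert space. Let $\|e\|=1$, $\varphi(x)=\frac12\langle x,e\rangle^2$ and $\theta\in(0,1)$. Fix a method with the projection oracle.*

(i) *There is a $\theta$-contraction $S$, whose values are compact convex subsets of $C$, such that $\Omega=F(S)\cap\operatorname{argmin}_C\varphi\neq\emptyset$ and the iterates for $(S;\nabla\varphi)$ almost surely do not converge weakly to a point of $\Omega$.*

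(ii) *There is a quasi-nonexpansive $S$, whose values are compact convex subsets of $C$, such that $I-S$ is demiclosed at zero and the iterates for $(S;0)$ almost surely do not converge weakly to a point of $F(S)$.*

*Proof.* Take $u_\tau=u_\tau^*$ orthonormal in $E=e^\perp$, and use the standard system. In place of (2.2), define
$$S_{\mathcal T}(se+z)=\varepsilon(s)\,\theta\, r_{\mathcal T}(z)\,e+K_{\mathcal T}.$$
For (i), let $\varepsilon\equiv1$. For (ii), let $\varepsilon(s)=-1$ if $s\ge0$ and $\varepsilon(s)=1$ if $s<0$. We have $r_{\mathcal T}\le\frac1{60}$, and points of $K_{\mathcal T}$ have norm at most $\frac17+\frac1{\sqrt3}$. So the values lie in $C$.

Let $\mathcal T$ be infinite and finitely branching. In case (i), $S_{\mathcal T}$ is a $\theta$-contraction, and $\Omega=F(S_{\mathcal T})\cap E=\{w_\beta:\beta\in[\mathcal T]\}$.

In case (ii), $d(x,S_{\mathcal T}x)\ge|s|+\theta r_{\mathcal T}(z)$ for $x=se+z$. Hence $F(S_{\mathcal T})=\{w_\beta:\beta\in[\mathcal T]\}$, and the proof of Lemma 2.5(iii) gives demiclosedness. For a fixed point $p$,
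$$\mathcal H(S_{\mathcal T}x,S_{\mathcal T}p)\le\theta r_{\mathcal T}(z)\le\theta\|x-p\| .$$

In both cases the answer to $(x,y)$ is $\varepsilon(s)\theta r_{\mathcal T}(z)e+P_{K_{\mathcal T}}P_Ey$, together with a vector independent of $\mathcal T$. This is a Borel function of the query, and Lemma 2.6 holds with the same proof. Steps 1–4 of the proof of Theorem 3.1 therefore give an infinite finitely branching tree for which, almost surely, the iterates do not converge weakly to any $w_\beta$ with $\beta\in[\mathcal T]$. □

**Remark 4.2.** In Theorem 4.1(i), each problem is easy on its own. One projected gradient step minimizes $\varphi$, and Nadler's iteration converges linearly to a point of $F(S)$. The obstruction lies in solving them simultaneously.

Our negative results leave two special situations aside. They make no claim about methods that receive entire values when all values are compact, or about the fixed point problem alone for one nonexpansive self-mapping of a bounded set.
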